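# How Far Can Regret Exceed Redundancy in an Exponential Family?

Claude

*Autonomous unpublished manuscript*

**Abstract**—For exponential families of dimension one or of bounded support, Grünwald and Harremoës showed that the minimax regret is finite exactly when the minimax redundancy is. We ask how large the regret of a regular $d$-dimensional family can be when its redundancy is at most $c$, and we give the answer up to an additive constant in every dimension. The leading term is $\lceil d/2\rceil c$, where the factor comes from the upper bound theorem for convex polytopes. The next term is $+\log c$ in dimension two, $-\log c$ in odd dimensions from three on, and bounded in even dimensions from four on. In dimension one the regret exceeds the redundancy by at most one nat, for every parameter set, and this constant is optimal. The upper bounds hold at every sample size.

## I. PRELIMINARIES

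### A. Relevance of the question

Let $\{P_\beta\mid\beta\in\Gamma\}$ be a model with densities $p_\beta$ relative to a measure $Q$. In data compression, ignorance of $\beta$ has two standard prices. On average it costs the *minimax redundancy*
$$C=\inf_R\sup_{\beta\in\Gamma}D(P_\beta\|R),$$
which is also the capacity of the channel $\beta\to P_\beta$. For the worst outcome it costs the *minimax regret* $\log S$, where
$$S=\int\sup_{\beta\in\Gamma}p_\beta\,dQ$$
is the Shtarkov sum [2]. Logarithms are natural. One always has $C\le\log S$.

For exponential families two kinds of converse are known. The first is asymptotic. For a fixed $d$-dimensional family on a suitable compact parameter set, the difference tends to $d/2$ as the sample size grows [3], [4]. Takeuchi and Barron [5] give a recent account, with extensions of the regret formula. These limits are not uniform in the family.

The second kind is qualitative. Grünwald and Harremoës [1, Thms. 1 and 16] found that finite redundancy forces finite regret in dimension one, and in any dimension if the support is bounded. They also gave a 3-dimensional family, with a closed ball as canonical parameter space, for which this fails. For general models the failure is well known [6, Prop. 6 and Remark 3]. For constrained Gaussian location models, Mourtada [7] characterizes both quantities up to constant factors.

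This leaves a quantitative question, which does not appear to have been studied. *If an exponential family can be coded with $c$ extra nats on average, how many extra nats may be needed in the worst case?* The asymptotic theory suggests $c$ plus a constant depending on the dimension. We show that this is right only in dimension one.

### B. Definitions

For a nonzero $\sigma$-finite Borel measure $Q$ on $\mathbb R^d$ put
$$Z(\beta)=\int e^{\beta\cdot x}\,dQ(x),\qquad p_\beta(x)=\frac{e^{\beta\cdot x}}{Z(\beta)},\qquad \Gamma^{\rm can}=\{\beta\mid Z(\beta)<\infty\}.$$
The family is *regular* if $\Gamma=\Gamma^{\rm can}$ and this set is nonempty and open. Every finite measure of bounded support generates a regular family. Our object of study is the nondecreasing function
$$G_d(c)=\sup\{\log S\mid \text{regular families on }\mathbb R^d\text{ with }C\le c\}.$$

We write $C_n$ and $S_n$ for the redundancy and Shtarkov sum of $n$ independent observations. Their sum is sufficient and follows an exponential family on $\mathbb R^d$ with the same parameter set. Hence every upper bound below also holds for $(C_n,S_n)$, with constants independent of $n$.

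In regular families and in dimension one, $p_\beta(x)$ is continuous in $\beta$. By monotone convergence it therefore suffices to bound the Shtarkov sums of finite subsets of $\Gamma$.

The constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $d$. We put $\log_+=\max(\log,0)$, and a maximum over the empty set is $0$.

## II. HOW LARGE CAN THE REGRET BE?

*Theorem 1:* As $c\to\infty$,
$$G_d(c)=\begin{cases}
c+1-o(1), & d=1,\\
c+\log c+O(1), & d=2,\\
\frac{d+1}{2}\,c-\log c+O(1), & d=3,5,7,\dots,\\
\frac d2\,c+O(1), & d=4,6,8,\dots.
\end{cases}$$
In each case the lower bound is achieved by families with finite support.

This section proves the upper bounds, and Section III the lower bounds.

### A. One dimension

Here no regularity is needed.

*Theorem 2:* For every 1-dimensional exponential family and every nonempty $\Gamma\subseteq\Gamma^{\rm can}$,
$$C\le\log S\le C+1.$$

*Proof:* We may assume that $Q$ is not concentrated in one point. Let $R$ satisfy $D(P_\beta\|R)\le c$ on $\Gamma$. Take $\beta_0<\dots<\beta_k$ in $\Gamma$, with distributions $P_i$ and densities $p_i$. Put $t_0=1$ and $t_i=\int(p_i-p_{i-1})_+\,dQ$ for $i\ge1$. Since $\max_ip_i\le p_0+\sum_{i\ge1}(p_i-p_{i-1})_+$, it suffices to show that $\sum_it_i\le e^{c+1}$.

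Adjoin to the observation an independent variable $\xi$, uniform on $[0,1]$, and let
$$F_i(x,\xi)=P_i(X<x)+\xi P_i(X=x).$$
Under $P_i$ the variable $F_i$ is uniform. Define $\phi_0=1-F_0$ and $\phi_i=F_{i-1}-F_i$, so that $\sum_i\phi_i\le1$.

If $X_i$ denotes the quantile function of $P_i$, then $\phi_i=\psi_i(F_i)$, where $\psi_0(u)=1-u$ and
$$\psi_i(u)=\int_0^u\Big(\frac{p_{i-1}}{p_i}\big(X_i(v)\big)-1\Big)dv,\qquad i\ge1.$$
The ratio $p_{i-1}/p_i$ is decreasing. So for $i\ge1$ the function $\psi_i$ is concave, vanishes at $0$ and $1$, and has maximum $t_i$.

Thus each $\psi_i$, including $\psi_0$, is nonnegative and dominates a triangular function with base $[0,1]$ and height $t_i$. Consequently
$$\mathbb E_{P_i}\log\phi_i=\int_0^1\log\psi_i(u)\,du\ge\log t_i-1.$$
By Jensen's inequality,
$$\log\mathbb E_R\,\phi_i\ge\mathbb E_{P_i}\log\phi_i-D(P_i\|R)\ge\log t_i-1-c.$$
Exponentiating and summing over $i$ gives $1\ge e^{-1-c}\sum_it_i$. ■

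Only the monotonicity of the likelihood ratio was used. A known analogue is that the entropy of a log-concave density $f$ on the line is at most $1-\log\max f$ [8].

### B. Preparation for more dimensions

Fix a regular family with $C\le c$, where $c$ is large in terms of $d$. Put $N=2e^c$ and choose a distribution $R$ with $D(P_\beta\|R)\le\log N$ for all $\beta$.

We first check that $\Gamma^{\rm can}=\mathbb R^d$. Otherwise let $\beta$ approach a boundary point. By regularity and Fatou's lemma $Z(\beta)\to\infty$, so $P_\beta(E)\to1$ whenever $E$ is the complement of a ball. The inequality $D(P_\beta\|R)\ge P_\beta(E)\log(1/R(E))-\log2$ then gives a contradiction for a large ball.

Removing the part of $R$ that is singular to $Q$ and renormalizing does not increase the divergences. So we may assume that $R$ and $Q$ are equivalent. Let $\nu=NR$, a measure of total mass $N$, and fix a positive finite version $q$ of $dQ/d\nu$. Put
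$$W_\beta=q\,p_\beta=\frac{dP_\beta}{d\nu},\qquad w_\theta(x)=q(x)e^{\beta\cdot x+s}\quad\text{for }\theta=(\beta,s)\in\mathbb R^{d+1}.$$
The functions $w_\theta$ are the positive multiples of the $W_\beta$. We have $S=\int\sup_\beta W_\beta\,d\nu$, and the redundancy bound reads
$$\int w_\theta\log\frac{w_\theta}{M}\,d\nu\le0,\qquad\text{where }M=\int w_\theta\,d\nu.\tag{1}$$

The plan is to replace the supremum over $\beta$ by a sum over the vertices of a random polytope. We use McMullen's upper bound theorem [9] in the following form: a bounded polyhedron in $\mathbb R^k$ defined by $r$ inequalities has at most $c_kr^{\lfloor k/2\rfloor}$ vertices, where $c_k$ depends only on $k$.

The next lemma adapts the random sampling method of Clarkson and Shor [10] and is close to Matoušek's shallow cuttings [11]. Its counting step is the sampling lemma of [12].

*Lemma 3:* Let $k\le d+1$, and let $f_u$, $u\in\mathbb R^k$, be positive measurable functions such that $\log f_u(x)$ is affine in $u$ for every $x$. Let $\rho$ be a measure on $\mathbb R^d\times(0,\infty)$ of mass at most $K$, where $K\ge1$, and put
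$$L(u)=\rho\{(x,t)\mid f_u(x)>t\}.$$
If $U$ is a finite set on which $L\le1$, and $\varphi\ge0$ is nondecreasing, then
$$\int\max_{u\in U}\varphi(f_u)\,d\nu\ \lesssim\ K^{\lfloor k/2\rfloor}\sup_{v:\,L(v)\le8(k+1)}\int\varphi(f_v)\,d\nu.$$

*Proof:* Define a random set $H$ as follows. Draw $(x,t)$ according to $\rho/K$ and let $H=\{u\mid f_u(x)\le t\}$. With the remaining probability let $H=\mathbb R^k$. Then $H$ is given by one affine inequality, and $\Pr(u\notin H)=L(u)/K$.

Let $H_1,H_2,\dots$ be independent copies of $H$, let $B\supseteq U$ be a closed cube, and put
$$r=\lfloor K/2\rfloor,\qquad \Pi=B\cap H_1\cap\dots\cap H_r.$$
Let $V$ be the set of vertices $v$ of $\Pi$ with $L(v)\le8(k+1)$. By the upper bound theorem, $|V|\lesssim K^{\lfloor k/2\rfloor}$.

Fix $x$ and order $\mathbb R^k$ lexicographically by $(\log f_v(x),v_1,\dots,v_k)$. Every nonempty polytope has a unique top point, which is a vertex. Call $i\le r+1$ *critical* if $B\cap\bigcap_{j\le r+1,\,j\ne i}H_j$ is nonempty and its top point lies outside $H_i$.

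At most $k+1$ indices are critical. Indeed, let $E$ be the convex set of points of $B$ that are strictly above all points of $\Pi\cap H_{r+1}$. It is disjoint from $\bigcap_{j\le r+1}H_j$. By Helly's theorem it is already disjoint from $\bigcap_{j\in I}H_j$ for some $I$ with $|I|\le k+1$. If $i$ is critical, the corresponding top point lies in $E$ and in every $H_j$ with $j\ne i$. Hence $i\in I$.

Let $v^*$ be the top point of $\Pi$ when $\Pi\ne\emptyset$. By symmetry,
$$\mathbb E\big[L(v^*);\,\Pi\ne\emptyset\big]=K\Pr(r+1\text{ is critical})\le\frac{K(k+1)}{r+1}\le2(k+1).$$
So $\Pr(\Pi\ne\emptyset,\ v^*\notin V)\le1/4$ by Markov's inequality. For $u\in U$ we also have $\Pr(u\in\Pi)\ge1-r/K\ge1/2$. With probability at least $1/4$, therefore, $v^*\in V$ and $f_{v^*}(x)\ge f_u(x)$. It follows that
$$\max_{u\in U}\varphi(f_u(x))\le4\,\mathbb E\sum_{v\in V}\varphi(f_v(x)).$$
The set $V$ does not depend on $x$, so integration finishes the proof. ■

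At the vertices we will only control a truncated integral of $w_\theta$. The next lemma uses (1) to remove the truncation. This is where it matters that the redundancy is bounded on all of $\mathbb R^d$. Put
$$b=16(d+1),\qquad\lambda=eb,\qquad\varphi_N(w)=w\,\mathbf 1\{w>\sqrt N\}.$$

*Lemma 4:* Let $w=w_\theta$ satisfy $\int\min(w,\lambda)\,d\nu\le b$, and put $h=\int w\log_+(1/w)\,d\nu$. Then
$$\int w\,d\nu\lesssim1+h\lesssim\log N\qquad\text{and}\qquad\int\varphi_N(w)\,d\nu\lesssim\frac{1+h}{\log N}.$$

*Proof:* From $\log(1/w)\le\log N+1/(Nw)$ we get $h\le b\log N+1$.

Let $M=\int w\,d\nu$, $\Omega=\{w>\lambda\}$ and $M'=\int_\Omega w\,d\nu$. The hypothesis gives $\nu(\Omega)\le1/e$ and $M-M'\le b$. By the log-sum inequality,
$$\int_\Omega w\log\frac wM\,d\nu\ge M'+M'\log\frac{M'}M\ge2M'-M\ge M-2b.$$
On the complement,
$$\int_{\Omega^c}w\log_+\frac Mw\,d\nu\le h+b\log_+M.\tag{2}$$
Thus (1) yields $M\le2b+h+b\log_+M$, whence $M\lesssim1+h$.

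On $\Omega$ we have $w\log_+(M/w)\le M$. So (1) and (2) also give
$$\int w\log_+\frac wM\,d\nu\le\int w\log_+\frac Mw\,d\nu\le M+h+b\log_+M\lesssim1+h.$$
Since $N$ is large and $M\lesssim\log N$, we have $M\le N^{1/4}$. Hence $\log(w/M)\ge\frac14\log N$ wherever $w>\sqrt N$, which proves the last claim. ■

### C. Even case

*Theorem 5:* If $d=2$, then $S\lesssim N\log N$. If $d\ge4$ is even, then $S\lesssim N^{d/2}$.

*Proof:* Apply Lemma 3 to the functions $w_\theta$, with $k=d+1$. Let $\rho$ be the product of $\nu$ and Lebesgue measure on $(0,\lambda)$, and let $K=\lambda N$. Then $L(\theta)=\int\min(w_\theta,\lambda)\,d\nu$. This is at most $1$ when $w_\theta=W_\beta$, so $U$ may represent any finite set of members of the family.

As $8(k+1)\le b$, Lemma 4 applies to every $v$ in the supremum of Lemma 3. The choice $\varphi(w)=w$ gives $S\lesssim N^{d/2}\log N$, which settles $d=2$. The choice $\varphi=\varphi_N$, together with $w\le\sqrt N+\varphi_N(w)$, gives $S\lesssim N^{3/2}+N^{d/2}$, which settles $d\ge4$. ■

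### D. Odd case

The same proof would give $S\lesssim N^{(d+1)/2}$ for odd $d\ge3$. To gain a logarithm we normalize each density at one point. This lowers $k$ from $d+1$ to $d$, and with it the exponent $\lfloor k/2\rfloor$.

*Theorem 6:* If $d\ge3$ is odd, then $S\lesssim N^{(d+1)/2}/\log N$.

*Proof:* Let $A(\beta)=\int\sqrt{W_\beta}\,d\nu$. This is finite, and by Jensen's inequality and (1),
$$A(\beta)=\mathbb E_{P_\beta}W_\beta^{-1/2}\ge\exp\big(-\tfrac12\mathbb E_{P_\beta}\log W_\beta\big)\ge1.$$
Split a given finite set of parameters into classes $U_A$, $A=1,2,4,\dots$, according to $A\le A(\beta)<2A$. Fix $A$.

Give $\mathbb R^d\times(0,4)$ the measure $d\pi=d\nu(z)\,t^{-1/2}dt$, which has mass $4N$. Say that $(z,t)$ *serves* $\beta$ if $W_\beta(z)/4\le t\le W_\beta(z)$. The pairs serving a given $\beta\in U_A$ have measure at least
$$\int_{\{W_\beta\le4\}}\sqrt{W_\beta}\,d\nu\ge A(\beta)-\frac12\ge\frac A2,\tag{3}$$
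because $\sqrt W\le W/2$ for $W>4$.

Now fix $(z,t)$, and let $U_A(z,t)$ be the set of $\beta\in U_A$ that it serves. For all $\beta\in\mathbb R^d$ put
$$f_\beta(x)=\frac{tW_\beta(x)}{W_\beta(z)}=t\,\frac{q(x)}{q(z)}\,e^{\beta\cdot(x-z)}.$$
Each $f_\beta$ is one of the $w_\theta$, and its logarithm is affine in $\beta$. For $\beta\in U_A(z,t)$ we have $W_\beta/4\le f_\beta\le W_\beta$.

We use Lemma 3 with $k=d$, $K=\lambda N$ and
$$d\rho(x,s)=d\nu(x)\Big(\frac12\mathbf 1\{s<\lambda\}+\frac{\mathbf 1\{s<1\}}{8A\sqrt s}\Big)ds.$$
Then
$$L(\beta)=\frac12\int\min(f_\beta,\lambda)\,d\nu+\frac1{4A}\int\sqrt{\min(f_\beta,1)}\,d\nu,$$
which is at most $1$ on $U_A(z,t)$.

If $L(v)\le8(d+1)=b/2$, then $f_v$ satisfies the hypothesis of Lemma 4, and $\int_{\{f_v<1\}}\sqrt{f_v}\,d\nu\le2bA$. The inequality $\log(1/w)\le2\log A+2/(A\sqrt w)$ then shows that $h\le2b\log A+4b$ for $w=f_v$. The two lemmas give
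$$\int\max_{\beta\in U_A(z,t)}\varphi_N(W_\beta/4)\,d\nu\lesssim N^{(d-1)/2}\,\frac{1+\log A}{\log N}.$$

Integrate this over $(z,t)$ with respect to $\pi$. For each $x$, apply (3) to a parameter that maximizes $W_\beta(x)$ over $U_A$. We obtain
$$\frac A2\int\max_{\beta\in U_A}\varphi_N(W_\beta/4)\,d\nu\lesssim N^{(d+1)/2}\,\frac{1+\log A}{\log N}.$$
The series $\sum_A(1+\log A)/A$ converges over the powers of two, and $W\le4\sqrt N+4\varphi_N(W/4)$. Hence $S\lesssim N^{3/2}+N^{(d+1)/2}/\log N$. For $d\ge3$ the second term dominates. ■

With $N=2e^c$, Theorems 2, 5 and 6 give the upper bounds in Theorem 1.

## III. WHICH FAMILIES ARE THE WORST?

All measures in this section have finite support. By the *weight* of a point $x$ under $\beta$ we mean $Q(x)e^{\beta\cdot x}$.

### A. One dimension

*Example 7:* Let $Q$ be counting measure on the points $x_1=0$ and $x_j=T^j$, $2\le j\le k$, which we identify with their indices. Let $\Upsilon_j$ be the uniform distribution on $\{1,\dots,j\}$. We fix $k\ge3$ and let $T\to\infty$.

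For $\beta=-T^{-j-1/2}$ we have $P_\beta\to\Upsilon_j$. Hence $\liminf S\ge\sum_{j\le k}1/j>\log k$.

For $\beta\le0$ the weights are nonincreasing, so $P_\beta$ is a mixture of the $\Upsilon_j$. For $\beta=\beta(T)>0$, along a subsequence either $\beta x_{k-1}\to0$ or $\beta(x_k-x_{k-1})\to\infty$. So every limit point of such $P_\beta$ is a mixture of $\Upsilon_{k-1}$ and the point mass $\delta_k$.

Let $\nu_1=\nu_k=1$ and $\nu_j=(j-1)^{j-1}/j^j$ for $1<j<k$. Then $\prod_{i\le j}\nu_i\ge j^{-j}$, so $D(\Upsilon_j\|\nu)\le0$ for all $j$. Also $D(\delta_k\|\nu)=0$. By convexity and continuity of the divergence,
$$\limsup_{T\to\infty}e^C\le\sum_j\nu_j\le2+\sum_{j=2}^{k-1}\frac1{e(j-1)}<3+\frac{\log k}e.$$
Taking $k=\lfloor\exp(e^{c+1}-3e)\rfloor$ and $T$ large gives $G_1(c)\ge c+1-o(1)$.

This is the calculation that shows the constant $e$ in Carleman's inequality to be optimal [13].

### B. Two dimensions

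*Example 8:* Let $N\ge3$ be an integer and $k=\lfloor\log N\rfloor$. For $1\le l\le k$ put $\sigma_l=2^{-l}/k$ and $\tau_l=2^{l-k-1}/k$, so that $\sigma_l+\tau_l\le1/k$. For a large constant $\kappa$, let $Q$ consist of three groups of points:

1) the origin, with mass $1$;
2) the points $a_j=(1,j)$, $1\le j\le N+1$, with masses $e^{-\kappa j^2}$;
3) the points $y_{jl}=\sigma_la_j+\tau_la_{j+1}$, $j\le N$, $l\le k$, with masses $Q(a_j)^{\sigma_l}Q(a_{j+1})^{\tau_l}$.

To bound the redundancy, write $p=P_\beta(0)=1/Z$. Each $a_j$ has weight at most $Z$, and $Z\ge1$, so each $y_{jl}$ has weight at most $Z^{1/k}$. By the inequality of arithmetic and geometric means,
$$P_\beta(y_{jl})\le p^{1-1/k}\le p+1/k.$$
Therefore $\log(kP_\beta(y_{jl}))\le kp$. Let $R$ spread mass $1/3$ uniformly over each group. Then
$$D(P_\beta\|R)\le\log3+(1-p)\log(N+1)+kp\le\log3+\log(N+1).$$

To bound the Shtarkov sum, fix $(j,l)$ and let $g_i$ be the logarithm of the weight of $a_i$. Choose $\beta$ so that $g_j=-1/\sigma_l$ and $g_{j+1}=-1/\tau_l$. Then
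$$g_i=(j+1-i)g_j+(i-j)g_{j+1}-\kappa(i-j)(i-j-1).$$
As $\kappa\to\infty$, all weights tend to zero except those of $0$, $a_j$, $a_{j+1}$ and the points $y_{jl'}$. The first three weights are at most $1$. The weight of $y_{jl'}$ is $\exp(-2^{l-l'}-2^{l'-l})$, and the sum of these over $l'$ is less than $1$.

So for large $\kappa$ we have $Z\le4$ and $P_\beta(y_{jl})\ge1/(4e^2)$. One value of $\kappa$ works for all the finitely many pairs $(j,l)$. Thus
$$C\le\log N+O(1),\qquad S\gtrsim N\log N.$$

### C. Three or more dimensions

Let $m=\lceil d/2\rceil\ge2$ and $N\ge3$. We place points on $m$ skew lines, a classical way of producing triangulations with many simplices. We then add a point for each way of choosing one point from every line.

Let $e_1,\dots,e_{2m}$ be the standard basis of $\mathbb R^{2m}$, and let $\varepsilon,\eta\in(0,1]$. For $i\le m$, $j\le N$ and $\mathbf j=(j_1,\dots,j_m)\in\{1,\dots,N\}^m$, put
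$$a_{ij}=e_{2i-1}+je_{2i},\qquad Q(a_{ij})=e^{-mj^2/\eta},$$
$$y_{\mathbf j}=\frac\eta m\sum_ia_{ij_i},\qquad Q(y_{\mathbf j})=\varepsilon\exp\Big(-\sum_ij_i^2\Big).$$
When $d$ is even we also put mass $1$ at the origin. Let $Y$ be the set of all $y_{\mathbf j}$.

With $g_i(j)=(\eta/m)\,\beta\cdot a_{ij}-j^2$, the weight of $a_{ij}$ is $e^{mg_i(j)/\eta}$, and that of $y_{\mathbf j}$ is $\varepsilon\exp\sum_ig_i(j_i)$. Let $j_i^*$ maximize $g_i$ over $\{1,\dots,N\}$. The second differences of $g_i$ equal $-2$, so
$$g_i(j)\le g_i(j_i^*)-r(r-1),\qquad r=|j-j_i^*|.\tag{4}$$
Hence $\sum_je^{g_i(j)}\le4e^{g_i(j_i^*)}\le4Z^{\eta/m}$, and
$$P_\beta(Y)\le4^m\varepsilon Z^{\eta-1}.\tag{5}$$

On the other hand, given $\mathbf j$ we can choose $\beta$ so that $g_i(j)=-(j-j_i)^2$ for all $i$. Then $y_{\mathbf j}$ has weight $\varepsilon$, and $Z\le1+4m+4^m$. Therefore
$$S\gtrsim\varepsilon N^m.\tag{6}$$

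*Example 9 (Odd dimension):* Let $d=2m-1$, $\eta=1$ and $\varepsilon=1/\log N$. The support lies in the hyperplane where the odd coordinates sum to $1$, which we identify with $\mathbb R^d$. Let $R$ spread mass $1/2$ uniformly over the $a_{ij}$ and mass $1/2$ uniformly over $Y$. By (5),
$$D(P_\beta\|R)\le\log(2mN)+P_\beta(Y)\,m\log N\le\log N+O(1).$$
By (6), $S\gtrsim N^m/\log N$. Outcomes of inverse logarithmic probability are also what separates regret from redundancy in [6, Remark 3].

*Example 10 (Even dimension):* Let $d=2m$, $\eta=1/\log N$ and $\varepsilon=4^{-m}/m$. With $p=P_\beta(0)=1/Z$, inequality (5) gives
$$mP_\beta(Y)\le p^{1-\eta}\le p+\eta.$$
So the long code words for $Y$ are paid for by a short code word for the origin. Indeed, let $R$ give mass $1/3$ to the origin and spread mass $1/3$ uniformly over each of the other two groups. Then
$$D(P_\beta\|R)\le\log(3m)+\big(1-p+(m-1)P_\beta(Y)\big)\log N\le\log N+\log(3m)+1.$$
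By (6), $S\gtrsim N^m$.

In Examples 8–10 we have $C\le\log N+c_0$, with $c_0$ depending only on $d$. Taking $N=\lfloor e^{c-c_0}\rfloor$ completes the proof of Theorem 1. ■

## IV. MORE THAN ONE OBSERVATION

One might suspect that a ratio above $1$ is peculiar to a single observation. In fact no fixed sample size removes it.

*Theorem 11:* Fix $m\ge2$ and $n\ge1$. The $(2m-1)$-dimensional families of Example 9 satisfy $\log S_n\to\infty$ and
$$\liminf_{N\to\infty}\frac{\log S_n}{C_n}\ge\frac1{1-(1-1/m)^n}.$$

*Proof:* Maximizing the likelihood of the first observation only shows that $S_n\ge S\gtrsim N^m/\log N$.

For each $\mathbf j$ define a measure of mass at most $1$ by
$$R_{\mathbf j}(a_{ij})=\frac{2^{-|j-j_i|}}{6m},\qquad R_{\mathbf j}(y)=\frac1{2N^m}\quad(y\in Y).$$
We code with $R=N^{-m}\sum_{\mathbf j}R_{\mathbf j}^n$. Normalizing $R$ can only improve the code.

Let $I$ be the number of indices $i$ for which the sample $x^n$ contains some $a_{ij}$. Then $R_{\mathbf j}^n(x^n)$ depends on only $I$ coordinates of $\mathbf j$. Given $\beta$, with maximizers $\mathbf j^*=(j_1^*,\dots,j_m^*)$, we therefore have $R(x^n)\ge N^{-I}R_{\mathbf j^*}^n(x^n)$. Hence
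$$D(P_\beta^n\|R)\le\mathbb E[I]\log N+n\,\mathbb E_{P_\beta}[-\log R_{\mathbf j^*}(X)].$$
The last expectation is $O(1)$, because $P_\beta(a_{ij})\le e^{-r(r-1)}$ by (4) and $P_\beta(Y)\le4^m/\log N$ by (5).

Let $\pi_i=\sum_jP_\beta(a_{ij})$. Since $\sum_i\pi_i\le1$, concavity gives
$$\mathbb E[I]=\sum_i\big(1-(1-\pi_i)^n\big)\le m\big(1-(1-1/m)^n\big).$$
Thus $C_n\le m(1-(1-1/m)^n)\log N+O(n)$, and the claim follows. ■

## V. DISCUSSION

Table I restates Theorem 1 in terms of $N=e^c$.

TABLE I
LARGEST SHTARKOV SUM OF A REGULAR FAMILY WITH REDUNDANCY AT MOST $\log N$

| Dimension | Largest $S$ | Upper bound | Lower bound |
|---|---|---|---|
| $1$ | $(e-o(1))N$ | Thm. 2 | Ex. 7 |
| $2$ | $\Theta(N\log N)$ | Thm. 5 | Ex. 8 |
| $3,5,\dots$ | $\Theta(N^{(d+1)/2}/\log N)$ | Thm. 6 | Ex. 9 |
| $4,6,\dots$ | $\Theta(N^{d/2})$ | Thm. 5 | Ex. 10 |

Regret and redundancy thus agree to first order, uniformly over regular families, precisely when $d\le2$. Their difference is uniformly bounded precisely when $d=1$.

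Theorem 2 also covers the families of [1] that have a finite Shtarkov sum and an infinite Jeffreys integral. As noted there, their regret is $\frac12\log n+f(n)$ with $f(n)\to\infty$. It follows that their redundancy has the same anomalous term $f(n)$, to within one nat.

Two questions remain. We have not determined how the $O(1)$ terms in Theorem 1 grow with $d$. For $d\ge3$ and a fixed sample size $n\ge2$, Theorems 1 and 11 place the worst limiting ratio of regret to redundancy between $1/(1-(1-1/m)^n)$ and $m=\lceil d/2\rceil$. We do not know its exact value.
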